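# Random KAMA-NNs: a short proof of a corrected accuracy guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the accuracy guarantee for random KAMA-NNs, networks built from $O(d\log d)$ Givens rotations. The published theorem claims that for every activation function they improve the mean squared error of the unstructured PNG-kernel estimator by order $1/d$. In that generality it is false. We prove that for every Borel activation of polynomial growth and for inputs of bounded norm, the improvement is $\gamma/d+O(d^{-3/2})$, with an explicit $\gamma\ge 0$. For these activations the published inequality therefore holds exactly when $\gamma$ stays away from zero. Examples show that neither this condition nor the growth condition can be dropped. The main step is a direct proof that Kac's walk mixes two orthonormal vectors in total variation in $O(d\log d)$ steps. It uses one potential function and one integration by parts.

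## 1 Introduction

Orthogonal matrices are a standard tool for reducing the variance of random feature maps. Gains over independent sampling were established for the Gaussian kernel [Yu et al., 2016] and for the linear and angular kernels [Choromanski et al., 2017]. Since dense orthogonal matrices are expensive, products of Givens rotations were proposed as a substitute [Choromanski et al., 2019a, 2019b].

Theorem 2 of [Choromanski et al., 2019a] makes the following claim about the estimators recalled in Section 2. For every activation $f$, bounded region $\mathcal B$ and $\epsilon>0$, there are $\kappa,L>0$ such that, for large $d$ and $k=Ld\log d$,

$$\mathrm{MSE}(\mathrm{KRN}^k_f(x,y))\le \mathrm{MSE}(\mathrm{URN}_f(x,y))-\frac{\kappa}{d}\tag{1}$$

for all $x,y\in\mathcal B$ outside the ball of radius $\epsilon$. Their Theorem 1 claims the same for the dense orthogonal estimator ORN.

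However, **these statements cannot be proved as printed**. For $f=\mathrm{sgn}$ and $x=y$ the unstructured estimator is exact, so the right side of (1) is negative. There is also a technical obstacle. A PNG estimator depends on the joint image of two vectors, so the mixing theorem for Kac's walk on the sphere [Pillai and Smith, 2017] does not apply directly.

We correct the statement and prove it from first principles, keeping the $O(d\log d)$ rotations, the gain of order $1/d$ and the uniformity in the inputs. No continuity of $f$ is needed. The proof quotes no mixing theorem, spectral gap or concentration inequality, and no lemma of [Choromanski et al., 2019a]. We have not seen that paper's supplementary proofs, so we compare our argument with the mixing results on which a proof could otherwise be based.

Our contributions are as follows:

- In Section 3 we state the mixing bound for two vectors and relate its proof to earlier work.
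- In Section 4 we determine the leading term of the gain for activations of polynomial growth. We recover the printed statement in full for every such activation that is continuous, odd, monotone and nonzero.
- In Section 5 we show why the corrections are needed.

The proofs of the theorems are in the Appendix.

## 2 KAMA-NN estimators

Throughout, $d\ge3$, and $|\cdot|$ is the Euclidean or Frobenius norm. Let $A_{ij}=e_ie_j^\top-e_je_i^\top$. A *Givens random rotation* is $G=\exp(\theta A_{ij})$, where the pair $i<j$ and the angle $\theta\in[0,2\pi)$ are independent and uniform. We write $M_k=G_k\cdots G_1$ for a product of independent rotations $G_t=\exp(\theta_tA_t)$ of this kind.

**Definition 1 (PNG kernels and their estimators).** For a Borel function $f:\mathbb R\to\mathbb R$ and $x,y\in\mathbb R^d$, put

$$F(w)=f(w^\top x)f(w^\top y),\qquad K_f(x,y)=\mathbb E F(g),\qquad g\sim\mathcal N(0,I_d).$$

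We estimate $K_f(x,y)$ by $\frac1d\sum_{i=1}^dF(s_iu_i)$. The $s_i$ are independent copies of $|g|$, independent of the unit vectors $u_i$. The estimator is called

- $\mathrm{URN}_f$ if the $u_i$ are independent and uniform;
- $\mathrm{ORN}_f$ if they are the rows of a Haar orthogonal matrix;
- $\mathrm{KRN}^k_f$ if they are the rows of $M_k$.

## 3 Mixing of KAMA-NN matrices

Let $\mathcal V=\{X\in\mathbb R^{d\times2}:X^\top X=I_2\}$ be the manifold of orthonormal pairs, and let $\mu$ be its rotation-invariant probability measure.

For a single vector, total variation mixing in $O(d\log d)$ steps was proved by a non-Markovian coupling [Pillai and Smith, 2017]. On $\mathcal V$, the result of [Pillai et al., 2026] gives $O(d\log^2d)$ steps in Wasserstein distance. For a parallel complex variant of the walk, [Chen et al., 2026] obtain total variation mixing with $O(d\log^2 d)$ rotations. Both of the latter proofs control the largest row of $M_tX$ after a burn-in period, which costs a logarithm that (1) does not allow. Replacing that maximum by an average shortens the argument and removes the logarithm.

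**Theorem 1 (mixing of pairs).** *For every $X\in\mathcal V$, $k\ge d$ and Borel $\varphi:\mathcal V\to[-1,1]$,*

$$\Big|\mathbb E\varphi(M_kX)-\int\varphi\,d\mu\Big|\le70\,k^2\sqrt d\;e^{-k/(312d)}.$$

**Origins of the argument:** Contracting by shifts of the angles is due to [Oliveira, 2009], and was adapted to frames in [Pillai et al., 2026]. The fourth-moment calculation behind (6) below follows Lemma 3.3 of [Pillai and Smith, 2017]. Weighting a distance by a Lyapunov function is familiar from [Hairer et al., 2011]. The smoothing step is the integration by parts of Malliavin calculus. Related Jacobian arguments for Kac's walk appear in [Pillai and Smith, 2026] and [Chen et al., 2026], and a version with a cutoff appears in [Jiang, 2026]. The ingredient we have not seen elsewhere is the particular potential in Lemma 1.

## 4 Accuracy of random KAMA-NNs

**Definition 2 (orthogonality gain).** When $\sigma^2=\operatorname{Var}F(g)$ is finite, put

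$$H=\mathbb E[F(g)(gg^\top-I_d)],\qquad \gamma_f(x,y)=\tfrac12|H|^2.$$

If $v\perp x,y$, then $g^\top v$ is independent of the remaining components of $g$, which determine $F(g)$. Hence $Hv=0$. So $H$ has rank at most two, and $\gamma_f(x,y)$ depends only on $f$, $|x|$, $|y|$ and $x^\top y$, and not on $d$.

**Theorem 2 (gain of orthogonal networks).** *If $\sigma^2<\infty$, then*

$$\Big|\mathrm{MSE}(\mathrm{URN}_f(x,y))-\mathrm{MSE}(\mathrm{ORN}_f(x,y))-\frac{\gamma_f(x,y)}d\Big|\le\frac{6\sigma^2}{d^{3/2}}.$$

The same expansion holds for products of Givens rotations. This is our main result.

**Theorem 3 (gain of KAMA-NNs).** *Let $f$ be Borel with $|f(t)|\le C(1+|t|)^p$, where $p\ge0$, and put $L=312(2p+5)$. For all $k\ge Ld\log d$ and $|x|,|y|\le R$,*

$$\mathrm{MSE}(\mathrm{KRN}^k_f(x,y))=\mathrm{MSE}(\mathrm{URN}_f(x,y))-\frac{\gamma_f(x,y)}d+O(d^{-3/2}),\tag{2}$$

*where the implied constant depends only on $C,p,R$.*

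*Consequently, let $\mathcal D_d$ be any sets of such pairs $(x,y)$. Then (1) holds on $\mathcal D_d$, for some $\kappa>0$ and all large $d$, if and only if $\liminf_d\inf_{\mathcal D_d}\gamma_f>0$. The same conclusions hold for $\mathrm{ORN}_f$.*

The condition on $\gamma_f$ is easy to check for the usual activations.

**Proposition 1 (positive gain).** *Let $f$ be Borel of polynomial growth, and fix $0<\epsilon\le R$ and $\eta>0$. For $|x|,|y|\in[\epsilon,R]$, the gain $\gamma_f(x,y)$ has a positive lower bound independent of $x,y,d$ in each of these cases:*

*(a) $f$ is continuous, odd, monotone and not identically zero;*

*(b) $f$ is monotone and nonconstant, and the angle between $x$ and $y$ lies in $[\eta,\pi-\eta]$;*

*(c) $f$ is not almost everywhere constant, $|x|=|y|$, and the angle lies in $[\eta,\pi/2-\eta]$.*

Case (a) gives the printed statement for $\tanh$ and the identity, with $L$ independent of $\epsilon$. Case (b) covers ReLU, the sigmoid and the sign function.

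## 5 Limits of the guarantees

**Orthogonality can hurt:** The failure of (1) is not confined to estimators of zero variance. Take $f(t)=t^2-3$ and a unit vector $x=y$. For ORN let $z_i=s_iu_i^\top x$, and put $c_a=\mathbb E|g|^{2a}=d(d+2)\cdots(d+2a-2)$. The vector $(u_i^\top x)_i$ is uniform on the sphere, so

$$\mathbb E[z_1^{2a}z_2^{2b}]=(2a-1)!!\,(2b-1)!!\,\frac{c_ac_b}{c_{a+b}}.$$

Since $f(t)^2=t^4-6t^2+9$, this gives

$$\mathrm{MSE}(\mathrm{ORN}_f)-\mathrm{MSE}(\mathrm{URN}_f)=\frac{d-1}d\cdot\frac{72(d-6)}{(d+2)(d+4)(d+6)},$$

which is positive for $d\ge7$. Averaging $\mathrm{MSE}(\mathrm{KRN}_f^k(x,x))$ over uniform unit vectors $x$ gives $\mathrm{MSE}(\mathrm{ORN}_f)$. So for every $d\ge 7$ and every $k$, KAMA-NNs are strictly worse than the baseline at some unit input.

**A growth condition is needed:** Take $f(t)=e^t$ and $x=y=e_1$. Then $\gamma_f=8e^4>0$, and ORN satisfies (1) by Theorem 2. Now fix any $L$, let $k\le Ld\log d$ and let $d$ be large. With probability $(1-2/d)^k\ge d^{-3L}$, no rotation touches the first coordinate. Independently, $s_1\ge\sqrt d/2$ with probability at least $1/2$. When both events occur, $\mathrm{KRN}^k_f\ge e^{\sqrt d}/d$. Its mean squared error therefore tends to infinity.

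## 6 Conclusions

For activations of polynomial growth and bounded inputs, $O(d\log d)$ Givens rotations reproduce the leading-order gain of a dense orthogonal matrix. That gain is $\gamma_f/d$, where $\gamma_f$ is the variance of the quadratic Hermite component of $F$. This identifies when the guarantee of [Choromanski et al., 2019a] holds for such activations. We have not optimized the constants.

## References

[Chen et al., 2026] Chen, Q., Qin, M., Song, F., Yao, P., and Zhao, M. Rapid mixing of parallel Kac's walk: from spheres to Stiefel manifolds. arXiv:2609.37999.

[Choromanski et al., 2017] Choromanski, K., Rowland, M., and Weller, A. The unreasonable effectiveness of structured random orthogonal embeddings. In *NIPS*.

[Choromanski et al., 2019a] Choromanski, K., Pacchiano, A., Pennington, J., and Tang, Y. KAMA-NNs: low-dimensional rotation based neural networks. In *AISTATS*, PMLR 89:236–245.

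[Choromanski et al., 2019b] Choromanski, K., Rowland, M., Chen, W., and Weller, A. Unifying orthogonal Monte Carlo methods. In *ICML*.

[Hairer et al., 2011] Hairer, M., Mattingly, J., and Scheutzow, M. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields*, 149.

[Jiang, 2026] Jiang, Y. Resolvent characteristics and quadratic mixing of Kac's walk on SO(n). arXiv:2609.08018.

[Oliveira, 2009] Oliveira, R. I. On the convergence to equilibrium of Kac's random walk on matrices. *Annals of Applied Probability*, 19.

[Petrovic et al., 2025] Petrovic, V., Bardenet, R., and Desolneux, A. Repulsive Monte Carlo on the sphere for the sliced Wasserstein distance. arXiv:2509.10166.

[Pillai and Smith, 2017] Pillai, N. and Smith, A. Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Annals of Applied Probability*, 27. arXiv:1507.08554.

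[Pillai and Smith, 2026] Pillai, N. and Smith, A. Kac's walk on rotation matrices mixes in $n^2\log n$ steps. arXiv:2604.23828.

[Pillai et al., 2026] Pillai, N., Smith, A., and Vaikuntanathan, V. On the pseudo-mixing of Kac's walk. arXiv:2608.17374.

[Yu et al., 2016] Yu, F., Suresh, A., Choromanski, K., Holtmann-Rice, D., and Kumar, S. Orthogonal random features. In *NIPS*.

## Appendix: proofs

### A.1 Proof of Theorem 1

Write $P\psi(X)=\mathbb E\psi(GX)$. The tangent space of $\mathcal V$ at $X$ is $T_X=\{\xi:X^\top\xi\text{ is skew}\}$, and its dimension is less than $2d$. Fix

$$m=\lfloor k/2\rfloor,\qquad\delta=e^{-m/(156d)},\qquad\lambda=(d-1)/52.$$

We show that $m$ steps shrink gradients (Lemma 1), and that $m$ steps make a bounded function nearly Lipschitz (Lemma 2).

Both lemmas use the same process. Given $X_0=X$ and $\xi_0\in T_X$, put $v_t=A_tX_{t-1}$ and $\alpha_t=\min(\lambda,|v_t|^{-2})$, with $\alpha_t=\lambda$ if $v_t=0$. Define

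$$a_t=\alpha_t\langle\xi_{t-1},v_t\rangle,\qquad X_t=G_tX_{t-1},\qquad\xi_t=G_t(\xi_{t-1}-a_tv_t).$$

Then $\xi_t\in T_{X_t}$ depends linearly on $\xi_0$, and

$$|\xi_{t-1}|^2-|\xi_t|^2=(2\alpha_t-\alpha_t^2|v_t|^2)\langle\xi_{t-1},v_t\rangle^2\ \ge\ a_t^2/\lambda.\tag{3}$$

**Lemma 1 (contraction).** *We have $\mathbb E|\xi_m|^2\le d\delta^6|\xi_0|^2$. Consequently, $\|\nabla P^m\psi\|_\infty\le\sqrt d\,\delta^3\|\nabla\psi\|_\infty$ for every $\psi\in C^1(\mathcal V)$.*

*Proof.* Consider one step from $(X,\xi)$, and mark new values with primes. Let $p_i$ and $q_i$ be the squared norms of the $i$th rows of $X$ and $\xi$. Put

$$N=|\xi|^2,\qquad r_i=2q_i+Np_i,\qquad Z=\sum_ip_ir_i.$$

Note that $p_i\le1$, $\sum p_i=2$ and $\sum r_i=4N$. We show that the potential $N+\lambda Z/6$ contracts.

*The change in $N$.* The number $c_{ij}=\langle\xi,A_{ij}X\rangle$ is the $(i,j)$ entry of $\xi X^\top-X\xi^\top$. Since $X^\top\xi$ is skew and $c_{ij}^2\le2(q_ip_j+q_jp_i)$,

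$$\sum_{i<j}c_{ij}^2=N+|X^\top\xi|^2\ge N,\qquad\sum_{i<j}(p_i+p_j)c_{ij}^2\le2\sum_{i,j}q_ip_j(p_i+p_j)=2Z.\tag{4}$$

If the pair $i<j$ is chosen, then $|v_t|^2=p_i+p_j$, and $\alpha_t$ maximizes $2\alpha-\alpha^2|v_t|^2$ over $[0,\lambda]$. So the decrease in (3) is at least $(2\lambda-\lambda^2(p_i+p_j))c_{ij}^2$. Averaging over pairs and using (4),

$$\mathbb EN'\le N-\frac{4\lambda N-4\lambda^2Z}{d(d-1)}.\tag{5}$$

*The change in $Z$.* Rotating two rows of total squared norm $S$ through the angle $\theta$ gives squared norms $\frac S2(1\pm\rho\cos(2\theta-\beta))$, for some $\rho\in[0,1]$ and $\beta$. A product of two such cosines has mean at most $1/2$. Subtracting $a_tv_t$ changes only rows $i,j$ of $\xi$, and by (3) it does not increase their total squared norm. Also $N'\le N$. Thus, given the pair,

$$\mathbb E[p_i'r_i'+p_j'r_j']\le\tfrac34(p_i+p_j)(r_i+r_j),$$

and the other terms of $Z$ do not increase. The expected change in $Z$ is then at most $-\frac14(p_ir_i+p_jr_j)+\frac34(p_ir_j+p_jr_i)$. Averaging over pairs,

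$$\mathbb EZ'\le\Big(1-\frac1{2d}\Big)Z+\frac{12N}{d(d-1)}.\tag{6}$$

Since $\lambda/(d(d-1))=1/(52d)$, inequalities (5) and (6) combine to give

$$\mathbb E\Big[N'+\frac\lambda6Z'\Big]\le\Big(1-\frac1{26d}\Big)\Big(N+\frac\lambda6Z\Big).$$

The potential lies between $N$ and $dN$, because $0\le Z\le4N$. Iteration proves the first claim.

*Gradients.* The derivative of $P\psi$ at $X$ along $\xi_0$ is $\mathbb E\langle\nabla\psi(X_1),G_1\xi_0\rangle$. The quantity $\langle\nabla\psi(X_1),G_1v_1\rangle=\partial_{\theta_1}\psi(X_1)$ has mean zero in $\theta_1$, and $a_1$ does not depend on $\theta_1$. So we may replace $G_1\xi_0$ by $\xi_1$. Iterating,

$$\langle\nabla P^m\psi(X),\xi_0\rangle=\mathbb E\langle\nabla\psi(X_m),\xi_m\rangle,$$

and Cauchy–Schwarz gives the second claim. ∎

**Lemma 2 (smoothing).** *For every $C^1$ function $\varphi:\mathcal V\to[-1,1]$ there is $\psi\in C^1(\mathcal V)$ with*

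$$\|P^m\varphi-\psi\|_\infty\le9d^2\delta,\qquad\|\nabla\psi\|_\infty\le40m^2\delta^{-2}.$$

*Proof.* Define vectors $b_t\in T_X$ and a positive semidefinite operator $\Gamma$ on $T_X$ by

$$b_t=M_{t-1}^\top A_tM_{t-1}X,\qquad\Gamma\xi=\sum_{t=1}^m\langle b_t,\xi\rangle b_t.\tag{7}$$

Let $\tau=\operatorname{tr}\Gamma^{-1}$ and $\chi=e^{-\delta\tau}$. Where $\Gamma$ is singular, set $\chi$ and $\chi\Gamma^{-1}$ equal to zero. Both are then $C^1$ in $X$ and the angles. Indeed, they and their first derivatives are bounded by a polynomial in $\tau$ times $e^{-\delta\tau}$, and $1/\tau$ is at most a constant times the distance to the singular set. We take

$$\psi(X)=\mathbb E[\chi\,\varphi(M_mX)].$$

*Approximation.* Consider the linear map $Q\xi_0=M_m^\top\xi_m=\xi_0-\sum_ta_tb_t$. Summing Lemma 1 over an orthonormal basis of $T_X$ gives $\mathbb E|Q|^2\le2d^2\delta^6$. Hence $\|Q\|_{\rm op}\le1/2$ except with probability at most $8d^2\delta^6$.

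Suppose $\|Q\|_{\rm op}\le1/2$. For every unit $\xi_0$ we have $\sum a_t^2\le\lambda$ by (3), so

$$\tfrac12\le\langle\xi_0,\xi_0-Q\xi_0\rangle=\sum_ta_t\langle b_t,\xi_0\rangle\le\sqrt{\lambda\langle\xi_0,\Gamma\xi_0\rangle}.$$

Thus every eigenvalue of $\Gamma$ is at least $1/(4\lambda)$, and $\tau\le8d\lambda\le d^2$. It follows that $\mathbb E(1-\chi)\le d^2\delta+8d^2\delta^6\le9d^2\delta$, which is the first bound.

*Gradient.* Every unit $\xi\in T_X$ equals $\Omega X$ for a skew $\Omega$ with $\|\Omega\|_{\rm op}\le1$. To see this, use an orthonormal basis beginning with the columns of $X$, and put

$$\xi=\begin{pmatrix}S\\B\end{pmatrix},\qquad\Omega=\begin{pmatrix}S&-B^\top\\B&0\end{pmatrix}.$$

Then $|\Omega|^2\le2$, and the nonzero singular values of a skew matrix come in equal pairs.

Treat $G_0=\exp(\theta_0\Omega)$ as an extra, deterministic first rotation. That is, use $M_t=G_t\cdots G_0$ in (7), and put $b_0=\Omega X$. The resulting $\Gamma$ acts on the fixed space $T_X$ and is conjugate to the operator for the starting point $G_0X$. Hence $\psi(G_0X)=\mathbb E[\chi\Phi]$, where $\Phi=\varphi(M_mX)$.

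Write $\partial_t=\partial/\partial\theta_t$. Then $\partial_t(M_mX)=M_mb_t$ for $0\le t\le m$. With $h_t=\langle b_t,\chi\Gamma^{-1}b_0\rangle$ we have $\chi b_0=\sum_{t\ge1}h_tb_t$, and therefore $\chi\,\partial_0\Phi=\sum_{t\ge1}h_t\,\partial_t\Phi$. Integrating by parts in the periodic variables $\theta_1,\dots,\theta_m$ gives

$$\partial_0\psi(G_0X)=\mathbb E\Big[\Phi\Big(\partial_0\chi-\sum_{t=1}^m\partial_th_t\Big)\Big].\tag{8}$$

For all $t,u$ we have $|b_t|\le\sqrt2$ and $|\partial_ub_t|\le2\sqrt2$, so $\|\partial_u\Gamma\|_{\rm op}\le8m$. Hence both $|\partial_u\tau|$ and $\|\partial_u\Gamma^{-1}\|_{\rm op}$ are at most $8m\tau^2$. Neither $b_t$ nor $b_0$ depends on $\theta_t$. Using $z^2e^{-z}\le0.6$ and $z^3e^{-z}\le1.4$ for $z\ge0$, we get

$$|\partial_0\chi|\le8m\delta\tau^2\chi\le\frac{8m}\delta,\qquad|\partial_th_t|\le16m(\delta\tau^3+\tau^2)\chi\le\frac{32m}{\delta^2}.$$

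Substituting in (8) at $\theta_0=0$ proves the second bound. ∎

*Proof of Theorem 1.* Total variation distance on a compact manifold is determined by $C^1$ test functions, so assume that $\varphi$ is $C^1$. Take $\psi$ from Lemma 2.

Since $SO(d)$ acts transitively on $\mathcal V$, any two points are joined by a path $e^{t\Omega}X$, $0\le t\le1$, with $\Omega$ skew and $\|\Omega\|_{\rm op}\le\pi$. Its length is at most $\pi\sqrt2<5$. Writing $\operatorname{osc}=\sup-\inf$, the two lemmas give

$$\operatorname{osc}P^k\varphi\le\operatorname{osc}P^{2m}\varphi\le18d^2\delta+5\|\nabla P^m\psi\|_\infty\le(18d^2+200m^2\sqrt d)\,\delta.$$

For $k\ge d$ this is at most $70k^2\sqrt d\,e^{-k/(312d)}$. Finally, $\int P^k\varphi\,d\mu=\int\varphi\,d\mu$ by rotation invariance. ∎

### A.2 Proof of Theorem 2

Subtracting $K_f$ from $F$ does not change $H$, so assume $\mathbb EF(g)=0$. Let $h(u)=\mathbb EF(s_1u)$ on the unit sphere, so that $\|h\|_2\le\sigma$. For both URN and ORN, each $s_iu_i$ is standard Gaussian. Therefore

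$$d\,\big(\mathrm{MSE}(\mathrm{URN}_f)-\mathrm{MSE}(\mathrm{ORN}_f)\big)=-(d-1)\langle h,\mathcal Rh\rangle,\tag{9}$$

where $\mathcal Rh(u)$ is the mean of $h$ over unit vectors orthogonal to $u$. By Jensen's inequality, $\mathcal R$ is a contraction on $L^2$.

We use the textbook orthogonal decomposition $h=\sum_\ell h_\ell$ in $L^2$ of the sphere, in which $h_\ell$ is a homogeneous harmonic polynomial of degree $\ell$. Here $h_0=0$. It is classical that this decomposition diagonalizes the Funk transform $\mathcal R$, a fact applied to orthogonal sampling in [Petrovic et al., 2025]. We include the calculation.

*Eigenvalues.* Average $h_\ell$ over the orthogonal maps fixing $u$. At the point $tu+z$, with $z\perp u$, the result has the form $\sum_jc_jt^{\ell-2j}|z|^{2j}$, where $c_0=h_\ell(u)$. It is harmonic, so

$$(2j+2)(d-1+2j)\,c_{j+1}=-(\ell-2j)(\ell-2j-1)\,c_j.$$

Setting $t=0$ and $|z|=1$ shows that $\mathcal Rh_\ell=0$ for odd $\ell$, and that

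$$\mathcal Rh_{2n}=(-1)^n\prod_{j=0}^{n-1}\frac{2j+1}{d-1+2j}\;h_{2n}.$$

The eigenvalue is $-1/(d-1)$ in degree two, and at most $3/(d^2-1)$ in absolute value in higher degrees. So (9) is within $3\sigma^2/d$ of $\|h_2\|_2^2$.

*The quadratic part.* Write $g=su$ with $s=|g|$. Let $S$ range over symmetric traceless matrices with $|S|=1$. Since $\mathbb E(g^\top Sg)^2=2$ and $\mathbb Es^4=d(d+2)$, the unit harmonics of degree two are $Y_S=\sqrt{d(d+2)/2}\;u^\top Su$. Moreover,

$$\mathbb E\Big(Y_S-\frac{g^\top Sg}{\sqrt2}\Big)^2=2-2\sqrt{\frac d{d+2}}\le\frac2d.$$

Hence $\|h_2\|_2=\sup_S\mathbb E[F(g)Y_S]$ is within $\sigma\sqrt{2/d}$ of

$$\sup_S\frac{\mathbb E[F(g)\,g^\top Sg]}{\sqrt2}=\sup_S\frac{\langle H,S\rangle}{\sqrt2}=\Big(\gamma_f-\frac{(\operatorname{tr}H)^2}{2d}\Big)^{1/2}.$$

Both suprema are at most $\sigma$, so their squares differ by at most $2\sigma^2\sqrt{2/d}$.

Finally, $|H|^2=\operatorname{Cov}(F(g),g^\top Hg)\le\sqrt2\,\sigma|H|$. Since $H$ has rank at most two, $(\operatorname{tr}H)^2\le2|H|^2\le4\sigma^2$. Altogether, (9) differs from $\gamma_f$ by at most $\sigma^2(2\sqrt{2/d}+5/d)\le6\sigma^2/\sqrt d$. ∎

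### A.3 Proof of Theorem 3

Choose $X\in\mathcal V$ whose column span contains $x$ and $y$. For $Y\in\mathcal V$ put

$$\varphi(Y)=\mathbb E_s\Big(\frac1d\sum_if\big(s_i(YX^\top x)_i\big)f\big(s_i(YX^\top y)_i\big)-K_f(x,y)\Big)^2.$$

Then $\mathrm{MSE}(\mathrm{KRN}_f^k)=\mathbb E\varphi(M_kX)$ and $\mathrm{MSE}(\mathrm{ORN}_f)=\int\varphi\,d\mu$. The growth bound gives $K_f=O(1)$, $\sigma^2=O(1)$ and

$$0\le\varphi\le2C^4\,\mathbb E(1+Rs_1)^{4p}+2K_f^2=O(d^{2p}).$$

The function $k^2e^{-k/(312d)}$ decreases for $k\ge624d$. So for $k\ge Ld\log d$, Theorem 1 bounds the difference between the two mean squared errors by

$$O\big(d^{2p}\cdot d^{5/2}\log^2d\cdot d^{-(2p+5)}\big)=O(d^{-2}).$$

Theorem 2 now gives (2). The equivalence follows because the error term is uniform in $x$ and $y$. ∎

### A.4 Proof of Proposition 1

We may compute $\gamma_f$ in $\mathbb R^2$. On $\epsilon\le|x|\le R$, the map $x\mapsto f(g^\top x)$ is continuous into $L^4$. This is clear for bounded continuous $f$. It follows in general by approximation, since the densities of $g^\top x$ are bounded by a fixed multiple of the $\mathcal N(0,R^2)$ density. Thus $\gamma_f$ is continuous, and by compactness it suffices to show that $H\ne0$ at each pair.

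For linearly independent $x,y$, let $x^*,y^*$ be the dual basis and let $\rho(a,b)$ be the density of $(g^\top x,g^\top y)$. The matrix $H$ is the integral of $F$ against the Hessian of the standard Gaussian density. Changing variables gives

$$(x^*)^\top Hy^*=\iint f(a)f(b)\,\partial_a\partial_b\rho(a,b)\,da\,db.\tag{10}$$

In case (b), integration by parts turns (10) into the Stieltjes integral $\iint\rho(a,b)\,df(a)\,df(b)$, which is positive.

In case (a), the same argument handles independent pairs. For collinear pairs put $t=g^\top x/|x|$. Up to a fixed sign, $F(g)$ is a continuous, nonconstant, nondecreasing function of $|t|$. Its covariance with $t^2$, which equals $x^\top Hx/|x|^2$, is therefore nonzero.

In case (c), let $r=|x|=|y|$ and let $c\in(0,1)$ be the cosine of the angle. Let $\beta_n$ be the coefficients of $t\mapsto f(rt)$ in the orthonormal Hermite basis. Mehler's formula states that $K_f=\sum_n\beta_n^2c^n$. Since $\partial_a\partial_b\rho=r^{-2}\partial_c\rho$, expression (10) equals $r^{-2}\sum_{n\ge1}n\beta_n^2c^{n-1}$. This is positive because $f$ is not almost everywhere constant. ∎
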